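# A Sharp Dimension-Free Feasibility Margin for State, Amplitude and Rate Constrained MRAC with Matched Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much reserve a known-parameter model reference design must have to guarantee that state, input amplitude and input rate limits can be met without knowing the parameters. The plant is linear and possibly unstable, with measured state, known input matrix, matched parametric uncertainty and bounded unmatched disturbances. Let $\delta$ bound the disturbance in input units. Suppose the ideal model-matching law tolerates an input error $\rho$, larger than the initial input mismatch, while using a fraction $\sigma$ of a Euclidean rate limit. If $(\delta/\rho)^2+\sigma^2<1$, an explicit optimization-free adaptive controller meets all three limits, and it tracks asymptotically once the disturbance ceases. If $(\delta/\rho)^2+\sigma^2>1$, some problem of sufficiently high dimension has the same reserves and admits no feasible causal policy. For each fixed number of inputs $m\ge2$, the required $\rho$ is optimal within a factor that is at most two and tends to one as $m$ grows. For channelwise limits, the sharp worst-case condition is $\max\{\delta/\rho,\sigma\}<1$ for every $m$.

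## I. Introduction

A model reference adaptive controller (MRAC) tries to reproduce an ideal control law that depends on unknown parameters. Under hard limits, it is not enough that the ideal law respects them. A disturbance can conceal which input is needed, and a rate-limited actuator cannot correct its position at once when the truth emerges. Some reserve is required, and a designer needs to know how much.

Adaptive control under amplitude saturation is treated in [1]. Magnitude and rate saturation are handled in [2], with local boundedness results that include unstable plants. State and amplitude constraints have been combined using barrier functions [3], reference modification [4], and reference governors with uncertainty compensation [5]. Recent designs accommodate rate limits through adaptive predictive control [6] or by adapting the performance specification [7]. These works give sufficient conditions for particular controllers. A converse over all policies appears in [8], which finds the optimal peak state for a scalar discrete-time plant without actuator limits.

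The starting point here is the work of Ghosh and Bhasin [9], who seek an optimization-free MRAC with verifiable feasibility conditions for all three constraints. Their conditions require a stable plant close to the reference model, and they leave unstable plants open. The rate limit does not enter those conditions. Their analysis also concludes that $\dot u\to0$, so the controller cannot asymptotically reproduce, for example, a sinusoidal ideal input.

The approach taken here is to view the actuator as a pursuer of bounded speed. Its target is the ideal input, whose position is observed with bounded error. Rote [10] studied this game at equal speeds. He showed that the distance can grow without bound in the Euclidean metric but not in a polyhedral one. Klein and Suri [11] studied relative errors and a faster pursuer, with upper and lower bounds that agree up to constant factors. The angle estimate in Theorem 1 is the one they use for direct pursuit, and the planar case of Lemma 1 follows the two-branch evasion of [10], [11]. Two further ideas give the exact constant for MRAC. The target keeps many hidden branches of graded sizes and reveals one at a time. Its possible paths are then realized by linear plants with constant parameters, so the obstruction survives any form of learning.

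The contributions are as follows.

1. For matched uncertainty of any known size, an explicit controller meets all three limits under a condition that can be checked offline. It needs neither a stable plant nor persistent excitation (Theorem 1).
2. Apart from its boundary, the condition cannot be relaxed uniformly over the dimensions, whatever policy is used (Theorem 2). The result is not restricted to small disturbances.
3. If the initial input mismatch is at most $\delta$, adaptation enlarges the Euclidean limits needed by the ideal law by a factor depending only on the condition number of $B$ (Corollary 1). No such factor exists relative to arbitrary known-parameter controllers (Proposition 1).

Throughout, $\|\cdot\|$ is the Euclidean norm or its induced norm, $\|\cdot\|_F$ is the Frobenius norm, and $B^\dagger=(B^TB)^{-1}B^T$. Inputs are measured in a norm $|\cdot|$, which is either Euclidean or the maximum norm. The latter describes *channelwise* limits, and the case $m=1$ is counted as channelwise. The map $\operatorname{sat}_R$ is the Euclidean projection onto $\{|u|\le R\}$, and it is nonexpansive in $|\cdot|$. On matrices it denotes projection onto the Frobenius ball. Bounds on derivatives hold almost everywhere.

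## II. Problem Formulation

Consider the plant and reference model

$$\dot x=Ax+Bu+d,\qquad \dot x_r=A_rx_r+B_rr. \tag{1}$$

The state $x\in\mathbb R^n$ is measured, and $u\in\mathbb R^m$. The matrix $B$ is known and has full column rank, $A_r$ is Hurwitz, and $A$ is unknown. The disturbance is measurable with $\|d(t)\|\le\bar d$. The reference $r$ is continuously differentiable, and $r,\dot r$ are bounded and available.

**Assumption 1.** $A+BK_x=A_r$ and $BK_r=B_r$, where $K_x$ belongs to a known set $\mathcal K$ on which $\|K_x\|_F\le\bar K$.

The following must hold for all $t\ge0$, with given positive limits and a given $u(0)$ satisfying $|u(0)|\le\bar{\mathcal U}_1$.

**State constraint:** $\|x(t)\|\le\bar{\mathcal X}$.

**Input amplitude constraint:** $|u(t)|\le\bar{\mathcal U}_1$.

**Input rate constraint:** $|\dot u(t)|\le\bar{\mathcal U}_2$.

A *problem* consists of all these data, including the initial conditions, except the actual $K_x$ and $d$. A *policy* is a causal map from state histories to locally absolutely continuous inputs, for which the closed loop has a unique solution on every interval $[0,T]$. It may use all the problem data. It is *feasible* if the constraints hold for every $K_x\in\mathcal K$ and every admissible $d$.

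Define the tracking error, the ideal input, and the disturbance level in input units by

$$e=x-x_r,\qquad u^*=K_xx+K_rr,\qquad \delta=\max_{\|d\|\le\bar d}|B^\dagger d|.$$

If the ideal law is applied with an additive error $w$, its state $\chi$ and command $\mu$ obey

$$\dot\chi=A_r\chi+B_rr+Bw+d,\qquad \chi(0)=x(0),\qquad \mu=K_x\chi+K_rr. \tag{2}$$

**Definition 1.** Let $\rho,V>0$. A problem has *margin* $(\rho,V)$ if there are $\rho_0<\rho$ and $U<\bar{\mathcal U}_1$ such that

$$|u(0)-\mu(0)|\le\rho_0,\qquad \|\chi(t)\|\le\bar{\mathcal X},\qquad |\mu(t)|\le U,\qquad |\dot\mu(t)|\le V \tag{3}$$

for $t\ge0$, all $K_x\in\mathcal K$, and all measurable $w,d$ with $|w|\le\rho$ and $\|d\|\le\bar d$.

This property involves only the stable linear system (2). The question is which margins guarantee a feasible policy.

**Remark 1.** The bounds (3) are convex in $K_x$, so for a polytope it suffices to check the vertices. There is also a closed-form test. Let $\|x_r\|\le X_r$ and $\|\dot x_r\|\le V_r$, and put

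$$\bar w=\bar d+\max_{|w|\le\rho}\|Bw\|,\qquad E=\sup_{t\ge0}\|e^{A_rt}e(0)\|+\bar w\int_0^\infty\|e^{A_rt}\|\,dt.$$

Then $\|\chi-x_r\|\le E$. The margin therefore holds if $\sup_{\mathcal K}|u(0)-u^*(0)|<\rho$ and

$$\begin{aligned}
\bar{\mathcal X}&\ge X_r+E,\\
\bar{\mathcal U}_1&>\bar K(X_r+E)+\sup_t|K_rr|,\\
V&\ge\bar K(V_r+\|A_r\|E+\bar w)+\sup_t|K_r\dot r|.
\end{aligned}$$

## III. Proposed Methodology

The controller has two layers and a time constant $\tau>0$. The first layer is a conventional adaptive law, with an auxiliary error as in [1], [9] and a switching leakage of the type in [12]. Let $A_r^TP+PA_r=-I$ and $\gamma>0$. With $e_1(0)=0$ and any $\hat K(0)$, set

$$\begin{aligned}
\hat u&=\hat Kx+K_rr,\qquad \dot e_1=A_re_1+B(u-\hat u),\qquad e_d=e-e_1,\\
\dot{\hat K}&=-\gamma\,(B^TPe_dx^T+H),\qquad H=\hat K-\operatorname{sat}_{\bar K}\hat K,\\
v_a&=\hat u+\tau\big[\hat K\big(A_rx+B(u-\hat Kx)\big)+K_r\dot r\big].
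\end{aligned} \tag{4}$$

The signal $v_a$ is an estimate of $u^*+\tau\dot u^*$.

The second layer locates $u^*$ with a standard disturbance observer [13],

$$y=\omega-\tau^{-1}B^\dagger e,\qquad \tau\dot\omega=u+B^\dagger A_re-y,\qquad y(0)=u(0). \tag{5}$$

It confines the adaptive command to a small ball around $y$ and passes the result through a magnitude and rate limiter of the form used in [2]:

$$v=\operatorname{sat}_{\bar{\mathcal U}_1}\!\big(y+\operatorname{sat}_{2\tau\bar{\mathcal U}_2}(v_a-y)\big),\qquad \dot u=\operatorname{sat}_{\bar{\mathcal U}_2}\!\Big(\frac{v-u}{\tau}\Big). \tag{6}$$

The controller is locally Lipschitz in its states and does not differentiate $x$.

**Theorem 1.** *Let Assumption 1 and the following conditions hold.*

**C1:** *The problem has margin $(\rho,V)$.*

**C2:** *For Euclidean limits,*

$$\Big(\frac{\delta}{\rho}\Big)^2+\Big(\frac{V}{\bar{\mathcal U}_2}\Big)^2<1. \tag{7}$$

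*For channelwise limits, $\delta<\rho$ and $V<\bar{\mathcal U}_2$.*

*Put $t_*=(\rho-\rho_0)/(2\bar{\mathcal U}_2)$. Choose $\tau$ small enough that $U+\tau\bar{\mathcal U}_2\le\bar{\mathcal U}_1$ and that C2 remains true with $\delta$ replaced by*

$$\delta_\tau=\delta+4\tau\bar{\mathcal U}_2+\rho_0e^{-t_*/\tau}.$$

*Then, for every $K_x\in\mathcal K$ and every admissible disturbance, the controller (4)–(6) ensures the following.*

*(i) The state, amplitude and rate constraints hold for all $t\ge0$.*

*(ii) $|u(t)-u^*(t)|<\rho$ for all $t\ge0$. In particular, $\|e(t)\|\le E$ with $E$ as in Remark 1.*

*(iii) All closed-loop signals are bounded.*

*(iv) If $d$ vanishes after some finite time, then $u-u^*\to0$ and $e\to0$.*

*Proof.* The proof has four parts. Write $\Delta u=u-u^*$ and $\tilde K=\hat K-K_x$. From (1), (4) and (5),

$$\dot e=A_re+B\Delta u+d,\qquad \dot e_d=A_re_d+B\tilde Kx+d,\qquad \tau\dot y=u^*-B^\dagger d-y. \tag{8}$$

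*Part 1: input limits.* The rate limit is built into (6). For Euclidean limits, $\dot u$ is a positive multiple of $v-u$. Since $|v|\le\bar{\mathcal U}_1$, the amplitude ball is invariant. For channelwise limits the same argument applies to each coordinate.

Hence $x$ and $y$ are bounded on finite intervals. Given $x$, the equations for $(e_d,\hat K)$ have linear growth. The unique solution therefore exists for all time.

*Part 2: state limit.* Suppose that $|\Delta u|$ first reaches $\rho$ at time $T$. On $[0,T]$, the state solves (2) with the admissible error $w=\Delta u$. By C1, $|u^*|\le U$ and $|\dot u^*|\le V$ on this interval. It follows that $|\Delta u(t)|\le\rho_0+(\bar{\mathcal U}_2+V)t$, so $T>t_*$.

By (8),

$$\tau\frac{d}{dt}(y-u^*)=-(y-u^*)-B^\dagger d-\tau\dot u^*, \tag{9}$$

which gives $|y-u^*|\le\rho_0e^{-t/\tau}+\delta+\tau V$. The map $\operatorname{sat}_{\bar{\mathcal U}_1}$ is nonexpansive and fixes $u^*$. Consequently,

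$$|v-u^*|\le\delta_\tau-\tau\bar{\mathcal U}_2\qquad\text{on }[t_*,T]. \tag{10}$$

Just before $T$ we have $|\Delta u|>\delta_\tau$. Then $|v-u|>\tau\bar{\mathcal U}_2$, so the actuator moves at full rate.

For Euclidean limits, (10) shows that the angle between $v-u$ and $u^*-u$ is acute, with sine at most $\delta_\tau/|\Delta u|$. Thus

$$\frac{d}{dt}|\Delta u|\le V-\bar{\mathcal U}_2\sqrt{1-\delta_\tau^2/|\Delta u|^2}.$$

The right side is negative near $T$, by the choice of $\tau$.

For channelwise limits, take a coordinate with $|\Delta u_i(T)|=\rho$. Near $T$, (10) gives $\dot u_i=-\bar{\mathcal U}_2\operatorname{sign}\Delta u_i$. Hence $\frac{d}{dt}|\Delta u_i|\le V-\bar{\mathcal U}_2<0$.

Both cases contradict the definition of $T$. This proves (ii), and C1 then gives (i).

*Part 3: boundedness.* The signals $x,e,u,y,\omega$ are now bounded. Consider

$$W=\tfrac12e_d^TPe_d+\tfrac1{2\gamma}\|\tilde K\|_F^2.$$

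Since $\|K_x\|_F\le\bar K$, the projection inequality gives $\operatorname{tr}(\tilde K^TH)\ge\|H\|_F^2$. Therefore

$$\dot W\le-\tfrac12\|e_d\|^2+\|P\|\|e_d\|\|d\|-\|H\|_F^2. \tag{11}$$

Also $\|\tilde K\|_F\le\|H\|_F+2\bar K$. So $\dot W<0$ outside a compact set, which proves (iii).

*Part 4: tracking.* Restrict attention to times after $d$ has vanished. By (11), $e_d$ and $H$ are square integrable. Both are Lipschitz in time, so they tend to zero, and so does $\dot{\hat K}$.

We apply Barbalat's lemma twice. First, $\dot e_d=A_re_d+B\tilde Kx$ is Lipschitz. Hence $\dot e_d\to0$, and $\tilde Kx\to0$ because $B$ has full column rank. Second,

$$\frac{d}{dt}(\tilde Kx)=\dot{\hat K}x+\tilde K(Ax+Bu)$$

is Lipschitz, because $u$ is rate limited. It therefore tends to zero, which gives $\tilde K\dot x\to0$.

Since $A_rx+B(u-\hat Kx)=\dot x-B\tilde Kx$, we obtain

$$v_a=u^*+\tau\dot u^*+o(1).$$

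By (9), $|v_a-y|\le2\tau V+o(1)$. Also $|v_a|\le U+\tau V+o(1)$. As $V<\bar{\mathcal U}_2$, both saturations defining $v$ are eventually inactive. Hence

$$\frac{d}{dt}\Delta u=\psi+o(1),\qquad \psi=\operatorname{sat}_{\bar{\mathcal U}_2}(\dot u^*-\Delta u/\tau)-\dot u^*.$$

Because $\dot u^*$ lies in the rate ball, the projection inequality gives $\Delta u^T\psi\le-\tau\|\psi\|^2$. If the saturation is inactive, then $\psi=-\Delta u/\tau$. If it is active, then $\|\psi\|\ge\bar{\mathcal U}_2-V$. Since $\Delta u$ is bounded,

$$\frac12\frac{d}{dt}\|\Delta u\|^2\le-\tau\min\{\|\Delta u\|/\tau,\ \bar{\mathcal U}_2-V\}^2+o(1).$$

Thus $\Delta u\to0$, and (8) gives $e\to0$. ∎

**Corollary 1.** *Let the limits be Euclidean or let $m=1$, and let $\bar d>0$. Suppose that the ideal law respects limits $(X,U_1,U_2)$ for every $K_x\in\mathcal K$ and every admissible $d$. Suppose also that $|u(0)|\le U_1$ and $|u(0)-u^*(0)|\le\delta$ on $\mathcal K$. Put $\kappa=\|B\|\|B^\dagger\|$.*

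*Then, for small $\tau$, the controller meets the limits $(cX,cU_1,1.2\,cU_2)$ with $c=1+2\kappa$. If $m=1$, it meets $(cX,cU_1,cU_2)$ for any given $c>2$.*

*Proof.* If $|w|\le\rho$, then $Bw+d=c'd'$, where $c'=1+\kappa\rho/\delta$ and $\|d'\|\le\bar d$. Each of $\chi,\mu,\dot\mu$ is an affine function $F$ of the forcing, so

$$F(c'd')=\tfrac{1+c'}2F(d')+\tfrac{1-c'}2F(-d').$$

Each bound therefore grows by at most the factor $c'$. For the first claim, take $\rho=1.9\delta$ and use $1.9^{-2}+1.2^{-2}<1$. For the second, $\kappa=1$, and $\rho=c\delta/2$ gives $\rho>\delta$ and $c'<c$. Theorem 1 applies in both cases. ∎

## IV. Sharpness of the Feasibility Condition

For $m\ge2$, let $k=m-1$ and define

$$\beta_m=\max_b\ \frac{b_k^2}{2\big(\sum_{j=1}^kb_j^2\big)^{1/2}\big(\sum_{j=1}^k(b_j-b_{j-1})^2\big)^{1/2}}. \tag{12}$$

The maximum is over nonzero, nonnegative sequences $b_0,\dots,b_k$ with $b_0=0$. It is attained, by homogeneity and compactness.

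Taking $b=(0,\dots,0,1)$ gives $\beta_m\ge1/2$, and (14) below gives $\beta_m<1$. Taking $b_j=\theta^{k-j}$ for $j\ge1$, with $0<\theta<1$, gives

$$\beta_m^{-2}\le\frac4{(1+\theta)^2}+\frac{4\theta^{2k-2}}{1-\theta^2}.$$

The choice $\theta=1-(\ln k)/k$ then shows that $\beta_m=1-O((\ln m)/m)$.

**Theorem 2.** *Fix $m$, the type of limits, and positive numbers $\delta,\rho,V,\bar{\mathcal U}_2$. Suppose that $\delta>\rho$, or that $V>\bar{\mathcal U}_2$, or that the limits are Euclidean with $m\ge2$ and*

$$\beta_m^2\Big(\frac\delta\rho\Big)^2+\Big(\frac V{\bar{\mathcal U}_2}\Big)^2>1. \tag{13}$$

*Then, for some state dimension $n$, there is a problem with these values of $m,\delta,\bar{\mathcal U}_2$ that has margin $(\rho,V)$ and no feasible policy. In this problem $\mathcal K$ is finite, every plant is Hurwitz, $B^TB=I$, and $u(0)=u^*(0)$.*

*In particular, if the left side of (7) exceeds one, such a problem exists for all sufficiently large $m$.*

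The proof first treats the pursuit game. A *scenario* is a pair $(q,y)$ of piecewise affine maps from $[0,T]$ to $\mathbb R^m$ such that $q$ is continuous and

$$q(0)=0,\qquad \|\dot q\|\le\sigma,\qquad \|q-y\|\le\delta.$$

Here $q$ is the target and $y$ is its reported position. A *response* to a family of scenarios $(q_\alpha,y_\alpha)$ is a family of 1-Lipschitz paths $u_\alpha$ with $u_\alpha(0)=0$ that is nonanticipative. This means that $u_\alpha=u_{\alpha'}$ on $[0,t]$ whenever $y_\alpha=y_{\alpha'}$ on $[0,t)$.

**Lemma 1.** *Let $\sigma,\delta,\rho>0$ satisfy one of the following:*

*(a) $\rho<\delta$;*

*(b) $\sigma>1$;*

*(c) $m\ge2$, $\sigma<1$ and $\rho<\beta_m\delta/\sqrt{1-\sigma^2}$.*

*Then there are $T$ and a finite family of scenarios such that every response has $\|q_\alpha(T)-u_\alpha(T)\|>\rho$ for some $\alpha$.*

*Proof.* Let $g$ be a unit vector. For (a), take $q=\pm\sigma tg$, $y=0$ and $T=\delta/\sigma$. For (b), take $q=y=\sigma tg$ and $T>\rho/(\sigma-1)$. It remains to treat (c) with $\rho\ge\delta$.

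*Constants.* Take a maximizer of (12), scaled so that $\sum b_j^2=\delta^2$. Put

$$D^2=\sum_{j=1}^k(b_j-b_{j-1})^2,\qquad h=\frac D{\sigma\sqrt{1-\sigma^2}},\qquad a=(1-\sigma^2)h.$$

Apply Cauchy–Schwarz to $b_k^2=\sum(b_j-b_{j-1})(b_j+b_{j-1})$. This gives $b_k^4\le D^2(4\delta^2-2b_k^2)$, that is,

$$\beta_m^2\delta^2\le\delta^2-b_k^2/2. \tag{14}$$

The definitions also give $b_k^4/(4a^2)=\beta_m^2\delta^2\sigma^2/(1-\sigma^2)$. Adding this to (14),

$$\rho^2<\frac{\beta_m^2\delta^2}{1-\sigma^2}\le\delta^2+\frac{b_k^4}{4a^2}-\frac{b_k^2}2. \tag{15}$$

Since $\rho\ge\delta$, it follows that $b_k>a$. The sequence

$$s_0=0,\qquad \ell_i=\sqrt{s_i^2+b_k^2},\qquad s_{i+1}=\ell_i-a$$

therefore increases to the unique fixed point $(b_k^2-a^2)/(2a)$. The square of this limit exceeds $b_k^4/(4a^2)-b_k^2/2$. By (15), there is $J\ge1$ with $s_J^2+\delta^2>\rho^2$.

*Scenarios.* Let $t_i=\delta/\sigma+ih$ and $T=t_J$. There is one scenario for each choice of signs $\epsilon_0,\dots,\epsilon_{J+k-1}\in\{\pm1\}$. Start from $y_0=0$ and a fixed orthonormal basis $(\nu_0,g_0,\dots,g_{k-1})$. For $0\le i<J$, define

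$$\nu_{i+1}=\frac{s_i\nu_i+\epsilon_ib_kg_i}{\ell_i},\qquad g_{i+k}=\frac{b_k\nu_i-\epsilon_is_ig_i}{\ell_i},\qquad y_{i+1}=y_i+\epsilon_ib_kg_i+\sigma^2h\,\nu_{i+1}.$$

Each $(\nu_i,g_i,\dots,g_{i+k-1})$ is an orthonormal basis. This basis and $y_i$ depend only on $\epsilon_0,\dots,\epsilon_{i-1}$.

Let $q$ interpolate linearly between $q(0)=0$ and the points

$$q(t_i)=y_i+\sum_{j=0}^{k-1}\epsilon_{i+j}\,b_{k-j}\,g_{i+j},\qquad 0\le i\le J. \tag{16}$$

Let $y=0$ on $[0,t_0)$. On $[t_i,t_{i+1})$, let $y$ move affinely from $y_i+\epsilon_ib_kg_i$ toward $y_{i+1}$, and set $y(T)=y_J$. Thus the target carries $k$ hidden displacements, and the oldest is revealed at each $t_i$ with $i<J$.

On each interval, $q-y$ is affine and its end values have norm at most $\delta$. So $\|q-y\|\le\delta$. The speed of $q$ on $[0,t_0]$ is $\sigma$. On later intervals,

$$q(t_{i+1})-q(t_i)=\sigma^2h\,\nu_{i+1}+\sum_{j=1}^k\epsilon_{i+j}(b_{k-j+1}-b_{k-j})g_{i+j}.$$

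This vector has squared norm $\sigma^4h^2+D^2=\sigma^2h^2$. The scenarios are therefore admissible.

*Choice of signs.* Fix a response. The position $u(t_i)$ depends only on $\epsilon_0,\dots,\epsilon_{i-1}$. For $i<J$ we may thus choose $\epsilon_i$ successively so that $\epsilon_ig_i^T(y_i-u(t_i))\ge0$. We claim that

$$s_i\,\nu_i^T(y_i-u(t_i))\ge s_i^2,\qquad 0\le i\le J.$$

This is trivial for $i=0$. If it holds for $i$, then

$$\nu_{i+1}^T\big(y_i+\epsilon_ib_kg_i-u(t_i)\big)\ge\frac{s_i^2+b_k^2}{\ell_i}=\ell_i.$$

During the next interval, the report advances by $\sigma^2h$ along $\nu_{i+1}$ and $u$ moves by at most $h$. Hence $\nu_{i+1}^T(y_{i+1}-u(t_{i+1}))\ge\ell_i-a=s_{i+1}$, which proves the claim.

The last $k$ signs affect neither $u(T)$, $y_J$ nor the final basis. Choose them so that $\epsilon_{J+j}g_{J+j}^T(y_J-u(T))\ge0$ for $0\le j<k$. By (16), the coordinates of $q(T)-u(T)$ in the final basis have magnitudes at least $s_J,b_k,\dots,b_1$. Therefore $\|q(T)-u(T)\|^2\ge s_J^2+\delta^2>\rho^2$. ∎

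*Proof of Theorem 2.* Rescale time and signal amplitudes so that $\delta=\bar{\mathcal U}_2=1$. Consider first Euclidean limits or $m=1$.

The hypotheses are strict inequalities. We can therefore choose $\sigma<V$, $\delta'<1$ and $\eta>0$ such that Lemma 1 applies to $(\sigma,\delta',\rho+5\eta)$. Let $(q_\alpha,y_\alpha)$ be the resulting scenarios on $[0,T]$.

*Part 1: generating the paths by a linear system.* Continue each $q_\alpha$ back to zero at speed at most $\sigma$, extend it by zero, delay it slightly and mollify. The result is uniformly close to $q_\alpha$ on $[0,T]$. It is smooth, $\sigma$-Lipschitz and compactly supported in $(0,\infty)$.

Write this function as $G_\alpha(e^{-t})$. Then $G_\alpha$ is smooth on $[0,1]$ and vanishes at both endpoints. Its Bernstein polynomials also vanish there, and they converge to it in $C^1$. Hence, for some $N$ and $\sigma'<V$, there are matrices $C_\alpha$ such that

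$$p_\alpha(t)=C_\alpha e^{St}\mathbf 1,\qquad S=-\operatorname{diag}(1,\dots,N),\qquad \mathbf 1=(1,\dots,1)^T,$$

satisfy $p_\alpha(0)=0$ and

$$\|\dot p_\alpha\|\le\sigma'\ \text{ on }[0,\infty),\qquad \|p_\alpha-q_\alpha\|\le\min\{\eta,1-\delta'\}\ \text{ on }[0,T]. \tag{17}$$

*Part 2: the plants.* Choose $L>0$ so that $\sigma'+(N+1)\|C_\alpha\|/L\le V$ for all $\alpha$. Put

$$\Delta=\frac{\eta}{1+V},\qquad R=(1+V)T+1,\qquad \pi_\lambda=(1+\lambda\Delta)e^{-\lambda\Delta}.$$

Choose $\lambda>0$ large enough that

$$(1-\pi_\lambda)(\rho+1+3\eta)-\pi_\lambda R>\rho+1+\eta. \tag{18}$$

For a constant $M>0$ to be chosen last, let $x=(z,\xi,\zeta)\in\mathbb R^m\times\mathbb R^m\times\mathbb R^N$ obey

$$\dot z=-\lambda z+u-C_\alpha\zeta/L+d_1,\qquad \dot\xi=-\lambda\xi+M\lambda^2z+d_2,\qquad \dot\zeta=S\zeta+d_3. \tag{19}$$

Let $A_r$ be the matrix obtained by deleting the term $C_\alpha\zeta/L$. Then $K_x=[\,0\ \ 0\ \ C_\alpha/L\,]$, and $A_r$ and all the plant matrices are Hurwitz. Set

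$$\bar d=1,\quad r=0,\quad K_r=I,\quad u(0)=0,\quad x(0)=x_r(0)=(0,0,L\mathbf 1),\quad \bar{\mathcal X}=M(\rho+1+\eta).$$

*Part 3: the margin holds.* In the system (2), $\zeta=Le^{St}\mathbf 1+\zeta_d$, where $\|\zeta_d\|\le1$ and $\|\dot\zeta_d\|\le N+1$. Thus $\mu=p_\alpha+C_\alpha\zeta_d/L$ starts at zero and satisfies $\|\dot\mu\|\le V$. It is bounded by some $U$ independent of $M$. Take any $\bar{\mathcal U}_1>U$. Moreover,

$$\|z\|\le\frac{\rho+1}\lambda,\qquad \|\xi\|\le M(\rho+1)+\frac1\lambda,\qquad \|\zeta\|\le L\sqrt N+1.$$

So $\|\chi\|\le M(\rho+1)+O(1)$ as $M\to\infty$. For large $M$ the problem has margin $(\rho,V)$.

*Part 4: every policy fails.* Suppose that a feasible policy exists. Apply it to plant $\alpha$, with $d_2=d_3=0$ throughout and $d_1=p_\alpha-y_\alpha$ on $[0,T)$. This disturbance is admissible by (17). The first equation of (19) becomes

$$\dot z=-\lambda z+u-y_\alpha.$$

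If $y_\alpha=y_{\alpha'}$ on $[0,t)$, the solution for $\alpha$ also solves the closed loop for $\alpha'$ on $[0,t]$. By uniqueness, the two inputs agree there. The inputs are 1-Lipschitz, so they form a response.

By Lemma 1 and (17), some $\alpha$ has $\|u(T)-p_\alpha(T)\|>\rho+4\eta$. Let $\nu$ be the unit vector along this difference, and continue the disturbance by $d_1=\nu$ for $t\ge T$.

The function $\varphi=\nu^T(u-p_\alpha+d_1)$ is at least $-R$ on $[0,T)$. On $[T,T+\Delta]$ it is at least $\rho+1+3\eta$, because $u-p_\alpha$ is $(1+V)$-Lipschitz. From (19),

$$\nu^T\xi(T+\Delta)=M\int_0^{T+\Delta}\lambda^2s\,e^{-\lambda s}\,\varphi(T+\Delta-s)\,ds.$$

The kernel is a probability density on $[0,\infty)$, with mass $\pi_\lambda$ beyond $\Delta$. By (18), the right side exceeds $\bar{\mathcal X}$. This contradicts feasibility.

For channelwise limits with $m>1$, use the single-input construction and append $m-1$ decoupled states. Each starts at zero, has pole $-1$, and is driven by one of the extra inputs with unit gain. They add only $O(1)$ in Part 3. Part 4 applies to the first input, with zero disturbance on the added states. ∎

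**Remark 2.** Fix $\sigma=V/\bar{\mathcal U}_2\in(0,1)$. Let $\rho_m(\sigma)$ be the infimum of the margins $\rho$ that guarantee feasibility for all $m$-input problems. Theorems 1 and 2 give $\rho_m(\sigma)=\delta$ for channelwise limits. For Euclidean limits they give

$$\frac{\beta_m\delta}{\sqrt{1-\sigma^2}}\le\rho_m(\sigma)\le\frac\delta{\sqrt{1-\sigma^2}}.$$

At $\sigma=1$, (13) shows that no finite $\rho$ suffices under a Euclidean limit, even with two inputs and stable plants.

**Remark 3.** The factor two in Corollary 1 cannot be lowered. Given $1<c<2$, use the normalized construction with $m=1$, $c-1<\rho<1$, $V=1/c$ and $\bar{\mathcal U}_1=cU$. The ideal law, for which $w=0$, respects the limits $(M+O(1),\,U,\,1/c)$. For large $M$ we have $c(M+O(1))\le\bar{\mathcal X}$, so no policy meets $c$ times these limits.

The margin was defined through the model-matching law. The next result shows that Corollary 1 has no analogue if the benchmark may choose a different closed loop for each plant.

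**Proposition 1.** *For every $c\ge1$ there are two third-order single-input plants satisfying Assumption 1, starting from rest with $\bar d=1$, with the following properties. Each has a known-parameter controller that keeps $x$ uniformly bounded with $|u|\le3$ and $|\dot u|\le6$. No single policy with $|u|\le3c$ keeps both bounded for all admissible disturbances, even without a rate limit.*

*Proof.* Take $L>24c+4$ and, for $\theta=\pm1$,

$$\dot x_1=x_1+\theta(Lx_3-2x_2)+u+d_1,\qquad \dot x_2=-x_2+Lx_3+d_2,\qquad \dot x_3=-x_3+d_3.$$

Replacing the first row of $A$ by $(-1,0,0)$ gives a common Hurwitz $A_r$. The variable $z_\theta=x_1-\theta x_2$ obeys

$$\dot z_\theta=z_\theta+u+d_1-\theta d_2.$$

The law $u=-2z_\theta$ therefore gives $|u|\le2\sqrt2$, $|\dot u|\le4\sqrt2$ and $\|x\|\le2L+5$.

Now let $T=\ln(L/2)$, and apply on $[0,T]$ the admissible disturbance

$$d=\Big(-\tfrac\theta2(1-e^{-t}),\ 0,\ \tfrac1{2L}(2e^t-1)\Big).$$

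Then $Lx_3=(e^t-1)/2$ and $x_2=(\cosh t-1)/2$, and $\dot x_1=x_1+u$ for both plants. Any policy thus reaches the same state $x(T)$ on both. Since $x_2(T)\ge L/8-1/2>3c$, one of the plants has $|z_\theta(T)|>3c$. With $d=0$ afterward and $|u|\le3c$, this $z_\theta$ diverges. ∎

## V. Numerical Example

The conditions can be evaluated by hand. Take Euclidean limits, $n=m=2$, $B=K_r=I$ and $A_r=-I$. Let $\mathcal K=\{\|K_x\|_F\le3\}$, which includes plants with an open-loop pole at $+2$. The first feasibility condition of [9] would require $\|K_x\|<1$.

Let $x,x_r,u,r$ start at zero, with $\|r\|\le1$, $\|\dot r\|\le0.1$ and $\bar d=0.05$. Then $X_r=1$, $V_r=0.1$, $\delta=0.05$ and $\rho_0=0$. For $\rho=0.1$, Remark 1 gives $E=0.15$, $U=4.45$ and $V=1.3$. Choose

$$\bar{\mathcal X}=1.15,\qquad \bar{\mathcal U}_1=4.5,\qquad \bar{\mathcal U}_2=1.6,\qquad \tau=10^{-3}.$$

Then $\delta_\tau=0.0564$ and $0.564^2+0.8125^2<0.98$, so Theorem 1 applies to the whole family. For comparison, if $r$ settles at a unit vector, exact tracking needs amplitude $4$ for some plant in the family, even with known parameters and no disturbance.

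## VI. Conclusion

For linear plants with matched uncertainty, the reserves that guarantee feasibility in every dimension form a quarter disc under Euclidean limits and a square under channelwise limits, up to their boundaries. One explicit adaptive controller attains both regions, for stable and unstable plants, and no causal policy can guarantee a larger one.

The converse is a worst-case statement over problems with given margins and unrestricted plant order. A particular problem may be feasible even when C2 fails. For a fixed $m\ge2$ under Euclidean limits, the boundary is located only between the circle (7) and the ellipse (13). Unknown input matrices and noisy state measurements are not treated.
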